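# A SHORT ANALYSIS OF DISTRIBUTED SPARSE COVARIANCE ESTIMATION UNDER HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper estimates a sparse covariance matrix from heavy-tailed samples held by a network of agents. It has two main guarantees: a gradient tracking algorithm converges linearly while its iterates stay positive definite, and the estimator attains the oracle rate $O(\sqrt{s/N})$. We give short, self-contained proofs of both. For the algorithm, one inequality for an inexact proximal step yields positive definiteness and the linear rate together. For the estimator, an entrywise argument replaces the cone condition and the preliminary error bound. The proofs allow longer steps, give a faster rate, and cover every stationary point. We also correct the range of validity of the printed statistical constant.

## 1 INTRODUCTION

Estimating a large covariance matrix from few samples requires structure, and sparsity is the usual choice. The task is harder when the samples have heavy tails and cannot be pooled. Anonymous (n.d.), called *the source* below, treats this setting with a Huber loss, a log-determinant barrier and a non-convex penalty. After a centralized warm-up (its Theorem 1), it proves linear convergence over a network (its Theorem 2) and the oracle statistical rate (its Theorem 3).

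Each main proof makes two passes. The convergence proof first confines the iterates, using bounds on the gradient trackers and a decreasing potential. It then starts again from distances to the solution, unrolls the consensus recursions, and extracts a rate from generating functions. The statistical proof first obtains a cone condition and the rate $\sqrt{s\log d/N}$, and then removes the logarithm.

We show that one pass suffices in each case. Our contributions are the following.

- **Confinement and convergence from one inequality.** We bound the objective gap along any initial segment of an inexact proximal step. The bound shows that the segment cannot leave the region of regularity, and that a potential contracts. No bound on the size of the trackers, unrolled recursion or generating function is needed. The step parameter $\gamma=2L$ suffices, where the source requires a multiple of $L$ that grows with the number of agents and the condition number.

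- **An entrywise proof of the oracle rate.** We write the stationarity inequality as a sum over entries. A single large error would outweigh all the negative terms. Hence every entry lies where the Huber loss is curved, and the oracle rate follows directly.

- **The source's statements as corollaries.** We recover all three theorems under their original hypotheses. There is one necessary qualification. The printed statistical constant can be false when the confidence parameter $\beta$ is small (Appendix B). We prove it for all sufficiently large $\beta$, which is the high-probability regime.

Apart from elementary convexity and probability, the only result we quote is Bernstein's inequality.

## 2 RELATED WORK

**Linear convergence of gradient tracking.** The algorithm belongs to the family of Di Lorenzo & Scutari (2016). Sun et al. (2022) prove a linear rate by chaining estimates for four error sequences. Tian et al. (2022) and Cao et al. (2025) obtain a contracting potential for the undamped method. The closest argument to ours is that of Chen et al. (2024). They merge the two network errors into one scalar, add it to the sum of the local objective values, prove descent, and then derive rates from the Kurdyka–Łojasiewicz property. Our potential and network recursion are variants of theirs. Alghunaim et al. (2019) give a short proof for a different algorithm.

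All these analyses assume smoothness on the whole feasible set, which the barrier violates. Xia et al. (2025) treat a log-determinant objective for precision matrices, and the source adds a separate confinement argument. What we add is a step inequality that holds for partial steps and loses nothing in the rate, so the second argument disappears. Its comparison point comes from the analysis of exact proximal gradient steps (Nesterov, 2013; see also Karimi et al., 2016). Proposition 1 below reproves elementary estimates from the source.

**Oracle rates under heavy tails.** The bias and deviation bounds for Huber scores are standard (Ke et al., 2019). Analyses of penalized robust regression use restricted strong convexity near the truth (Loh, 2017; Pan et al., 2021). Choosing a subgradient that cancels the noise outside the support is also a known device (Wang et al., 2014), and the source uses it. We keep that device and replace the localization argument preceding it.

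## 3 PROBLEM FORMULATION

Each of $m$ agents holds $n$ of the $N=mn$ independent copies $x_1,\dots,x_N$ of a centered random vector $x\in\mathbb R^d$. Agent $i$ holds those indexed by $\mathcal J_i$. The three assumptions are those of the source.

**Assumption 1.** The mixing matrix $W$ is symmetric and nonnegative, with unit row sums. It is positive exactly on the diagonal and on the edges of a connected graph. We put $J=\mathbf 1\mathbf 1^\top/m$ and $\rho=\|W-J\|_2$.

**Assumption 2.** For some $\sigma,\nu>0$, each coordinate of $x$ has absolute moment of order $4(1+\nu)$ at most $\sigma^{2(1+\nu)}$.

**Assumption 3.** The penalty is $p_\lambda(y)=\lambda|y|-q(y)$, with $q$ even and differentiable, $q(0)=q'(0)=0$ and $|q'|\le\lambda$. The difference quotients of $q'$ lie in $[0,L_q]$, and $p_\lambda'(y)=0$ for $|y|\ge b\lambda$.

The Huber loss $h(y)$ equals $y^2/2$ for $|y|\le a$ and $a|y|-a^2/2$ otherwise. With $\tau>0$, set

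$$
\mathcal H_i(\Sigma)=\frac1n\sum_{j\in\mathcal J_i}\sum_{k,l}h(\Sigma_{kl}-x_{jk}x_{jl}),\qquad
\mathcal F_i(\Sigma)=\mathcal H_i(\Sigma)-\tau\log\det\Sigma-\sum_{k\ne l}q(\Sigma_{kl}).
$$

Let $\mathcal H$ and $\mathcal F$ be their averages over $i$. The problem is

$$
\min_{\Sigma\succ0}\ \mathcal L(\Sigma)=\mathcal F(\Sigma)+\mathcal R(\Sigma),\qquad \mathcal R(\Sigma)=\lambda\sum_{k\neq l}|\Sigma_{kl}|. \tag{1}
$$

**Notation.** All $d\times d$ matrices are symmetric, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_{\max}$ are entrywise norms. A bold letter denotes a stack $\mathbf Z=(Z_1,\dots,Z_m)$. We write

$$
\|\mathbf Z\|^2=\sum_i\|Z_i\|^2,\quad \mathcal L(\mathbf Z)=\sum_i\mathcal L(Z_i),\quad (W\mathbf Z)_i=\sum_jW_{ij}Z_j,\quad \mathbf Z_\perp=(I-J)\mathbf Z.
$$

The proximal map of $\mathcal R/\gamma$ is $\mathrm{ST}$, which soft-thresholds the off-diagonal entries at $\lambda/\gamma$.

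**Definition 1** (Radii). Let $\boldsymbol\Sigma^{(0)}$ be a positive definite initial stack, and let $\ell\ge\mathcal L(\boldsymbol\Sigma^{(0)})$. Numbers $0<\underline r\le\overline r$ are *radii for the level* $\ell$ if, for positive definite stacks,

$$
\mathcal L(\mathbf Z)\le\ell\quad\Longrightarrow\quad Z_i\in\mathbb A:=\{Z:\underline rI\preceq Z\preceq\overline rI\}\ \text{ for all } i. \tag{2}
$$

Put $\varphi(y)=ay-\tau\log y$ and $c_0=\frac aN\sum_j\|x_jx_j^\top\|_1+\frac12a^2d^2$. Proposition 1 shows that the roots of

$$
\varphi(y)=\ell+mc_0-(md-1)\varphi(\tau/a) \tag{3}
$$

are such radii. Given radii, define

$$
L=1+4\tau\underline r^{-2},\qquad \mu=\tau(\overline r+\underline r/2)^{-2}-L_q,\qquad\kappa=L/\mu .
$$

The source's hypothesis $\overline r+\underline r/2<\sqrt{\tau/L_q}$ says that $\mu>0$. In that case Proposition 1 shows that (1) has a unique global minimizer $\widehat\Sigma$, and that $\widehat\Sigma\in\mathbb A$. It is therefore also the unique minimizer over $\{0\prec\Sigma\prec\sqrt{\tau/L_q}\,I\}$.

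## 4 WARM-UP: THE CENTRALIZED ALGORITHM

With pooled data we have $m=1$, and the iteration is

$$
\Sigma^{(t+1)}=\mathrm{ST}\big(\Sigma^{(t)}-\gamma^{-1}\nabla\mathcal F(\Sigma^{(t)})\big). \tag{4}
$$

**Theorem 1** (Centralized convergence). *Under Assumption 3, take radii for the level $\mathcal L(\Sigma^{(0)})$. If $\mu>0$ and $\gamma\ge L$, then the iterates (4) stay in $\mathbb A$, and*

$$
\|\Sigma^{(t)}-\widehat\Sigma\|^2\le(1-\mu/\gamma)^{2t}\,\|\Sigma^{(0)}-\widehat\Sigma\|^2 .
$$

This contains Theorem 1 of the source, which uses the radii (3), imposes a further lower bound on $\gamma$, and has exponent $t$ in place of $2t$.

## 5 CONVERGENCE OVER NETWORKS

**The algorithm.** Starting from $Y_i^{(0)}=\nabla\mathcal F_i(\Sigma_i^{(0)})$, the agents compute

$$
\begin{aligned}
D_i^{(t)}&=\mathrm{ST}\big(\Sigma_i^{(t)}-\gamma^{-1}Y_i^{(t)}\big)-\Sigma_i^{(t)},\\
\boldsymbol\Sigma^{(t+1)}&=W\big(\boldsymbol\Sigma^{(t)}+\theta\mathbf D^{(t)}\big),\\
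Y_i^{(t+1)}&=\sum_jW_{ij}\big(Y_j^{(t)}+\nabla\mathcal F_j(\Sigma_j^{(t+1)})-\nabla\mathcal F_j(\Sigma_j^{(t)})\big).
\end{aligned}\tag{5}
$$

**Convergence analysis.** We measure the gradient error and the disagreement by

$$
\delta_i^{(t)}=Y_i^{(t)}-\nabla\mathcal F(\Sigma_i^{(t)}),\qquad
u_t=\|\mathbf Y^{(t)}_\perp\|+\sqrt2L\|\boldsymbol\Sigma^{(t)}_\perp\|,
$$

and combine them in $v_t=\max\{\|\boldsymbol\delta^{(t)}\|,\,5\rho u_t\}$.

**Theorem 2** (Decentralized convergence). *Under Assumptions 1 and 3, take radii for a level $\ell$ with $\mu>0$. Suppose that*

$$
\rho\le\tfrac15,\qquad\gamma\ge(1+24\rho^2)L,\qquad0<\theta\le1,\qquad \mathcal L(\boldsymbol\Sigma^{(0)})+\tfrac\theta\gamma v_0^2\le\ell. \tag{6}
$$

*Then $\underline rI\preceq\Sigma_i^{(t)}\preceq\overline rI$ for all $i$ and $t$, and*

$$
\sum_i\|\Sigma_i^{(t)}-\widehat\Sigma\|^2\le C_1'\Big(1-\frac{\theta\mu}\gamma\Big)^t,\qquad C_1'=\frac2\mu\big(\ell-m\mathcal L(\widehat\Sigma)\big).
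$$

The source computes its radii in its Appendix C.2.3. Up to misprints in sign and normalization, they are the roots of (3) at the initial value of its potential,

$$
\ell_1=\mathcal L(\boldsymbol\Sigma^{(0)})+\frac{\theta}{\gamma-L\theta/2}\left(\frac{2\|\mathbf Y_\perp^{(0)}\|^2}{1-\rho^2}+\frac{4L^2(1+3\rho^2)^2\|\boldsymbol\Sigma_\perp^{(0)}\|^2}{(1-\rho^2)^3}\right).
$$

This level involves $L$, $\gamma$ and $\theta$, although the source's theorem promises radii that depend only on the objective and the initialization. To cover both readings we also treat the level

$$
\ell_2=\mathcal L(\boldsymbol\Sigma^{(0)})+\|\boldsymbol\delta^{(0)}\|^2+2\|\mathbf Y_\perp^{(0)}\|^2+\tau d,
$$

which has the promised dependence.

**Corollary 1** (Theorem 2 of the source). *Under Assumptions 1 and 3, take radii for $\ell_1$ or $\ell_2$ with $\mu>0$. Suppose that $0<\theta\le1$ and*

$$
\sqrt\rho\le\frac{\sqrt{\kappa^2+(12\kappa-2)(\kappa-1)}-\kappa}{6\kappa-1},\qquad
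\gamma\ge L+\frac{48L^2m\sqrt\rho}{\mu(1-\rho)^2}. \tag{7}
$$

*Then all iterates lie in $\mathbb A$, and*

$$
\sum_i\|\Sigma_i^{(t)}-\widehat\Sigma\|^2\le C_1'\Big(1-\frac1{C_2'\kappa}\Big)^t,\qquad C_2'=\frac{2\gamma}{(2-\rho)\theta L}.
$$

The source's other restrictions on $\gamma$ and $\theta$, and its constant $e$, are not needed.

## 6 STATISTICAL GUARANTEE

Let the covariance $\Sigma^\star\succ0$ of $x$ have support $\mathcal S$ with $|\mathcal S|\le s$. The diagonal lies in $\mathcal S$, so $s\ge d$. The subscript $\mathcal S$ sets all other entries to zero. Put

$$
K=\max\{\sigma^2,(2\sigma)^{2(1+\nu)}\},\qquad c_*=(\sqrt6+2c_a+1/c_a)\sqrt K .
$$

We use the source's tuning, with $c_a,c_\tau>0$ and $c_\lambda\ge1$:

$$
\begin{gathered}
a=c_a\sqrt{\frac{KN}{\log d}},\qquad
\lambda=c_\lambda(c_*+c_\tau)\sqrt{\frac{\log d}N},\qquad
b\lambda\le\min_{(k,l)\in\mathcal S}|\Sigma^\star_{kl}|,\\
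\tau\le c_\tau\min\left\{\frac{\sqrt{s/N}}{\|((\Sigma^\star)^{-1})_{\mathcal S}\|},\ \frac{\sqrt{\log d/N}}{\|(\Sigma^\star)^{-1}\|_{\max}}\right\}.
\end{gathered}\tag{8}
$$

A matrix $\Sigma\succ0$ is *stationary* if $-\nabla\mathcal F(\Sigma)\in\partial\mathcal R(\Sigma)$. Every local minimizer of (1), and in particular $\widehat\Sigma$, is stationary.

**Theorem 3** (Oracle rate). *Under Assumptions 2 and 3 and the tuning (8), suppose that*

$$
a^{2+2\nu}\ge KN,\qquad a\ge16\lambda\sqrt s,\qquad L_q<\omega:=1-4\lambda/a .
$$

*Then for each $\beta>0$, with probability at least $1-2/d-2/\beta^2$, every stationary point satisfies*

$$
\|\Sigma-\Sigma^\star\|\le\frac{\beta\sqrt K+c_\tau}{\omega-L_q}\sqrt{\frac sN}.
$$

**Corollary 2** (Theorem 3 of the source). *Under Assumptions 2 and 3 and the tuning (8), let $\mu_0\in(0,2)$, $c_q\in(0,\sqrt s)$, $L_q\le c_q\mu_0/\sqrt s$, and*

$$
N>\max\left\{\frac{(\log d)^{1+1/\nu}}{c_a^{2(1+1/\nu)}K},\ \frac{38c_\lambda(c_*+c_\tau)}{\mu_0c_a\sqrt K}\sqrt s\log d\right\}. \tag{9}
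$$

*Then every stationary point satisfies*

$$
\|\Sigma-\Sigma^\star\|\le C_s\sqrt{s/N},\qquad C_s=\frac{\beta\sqrt K+c_\tau}{\mu_0-L_q},
$$

*outside an event whose probability is at most*

*(a) $2/d+2/\beta^2$ for every $\beta>0$, if $\mu_0\le1-2/(19\sqrt s)$;*

*(b) $\max\{2,16c_q^2\}/d+128/\beta^2$ for every $\mu_0\in(0,2)$, if $\beta\ge6c_\tau/\sqrt K$.*

The source states its bound "with high probability", with $c_q$ a universal constant and one more condition on $N$. Its proof takes $c_q\le1/240$ and reports a failure bound larger than $2/d+\sqrt2/\beta$. Part (a) improves this for all $\beta>\sqrt2$, and part (b) improves it once $\beta\ge91$. A threshold on $\beta$ of order $c_\tau/\sqrt K$ is necessary in (b), as Appendix B shows.

## 7 CONCLUSION

Both main guarantees for distributed robust sparse covariance estimation have one-pass proofs. The inequality that contracts the potential also keeps the iterates positive definite. The sum that gives the oracle rate also excludes large entrywise errors.

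## REFERENCES

Anonymous. Distributed estimation of sparse covariance matrix under heavy-tailed data. Manuscript submitted to ICLR, n.d.

S. A. Alghunaim, K. Yuan, and A. H. Sayed. A linearly convergent proximal gradient algorithm for decentralized optimization. arXiv:1905.07996, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. Cao, X. Chen, and G. Scutari. DCatalyst: A unified accelerated framework for decentralized optimization. arXiv:2501.18114, 2025.

X. Chen, T. Cao, and G. Scutari. Enhancing convergence of decentralized gradient tracking under the KL property. arXiv:2412.09556, 2024.

P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Transactions on Signal and Information Processing over Networks*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

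Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou. User-friendly covariance estimation for heavy-tailed distributions. *Statistical Science*, 2019.

P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics*, 2017.

Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 2013.

X. Pan, Q. Sun, and W.-X. Zhou. Iteratively reweighted $\ell_1$-penalized robust regression. *Electronic Journal of Statistics*, 2021.

Y. Sun, G. Scutari, and A. Daneshmand. Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation. *SIAM Journal on Optimization*, 2022.

Y. Tian, G. Scutari, T. Cao, and A. Gasnikov. Acceleration in distributed optimization under similarity. *AISTATS*, 2022.

Z. Wang, H. Liu, and T. Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Annals of Statistics*, 2014.

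W. Xia, F. Li, Y. Sun, and Z. Zhao. Covariance selection over networks. *AISTATS*, 2025.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOF OF THEOREM 1

We state the two propositions for general $m$, since Theorem 2 uses them too. Let

$$
\mathbb B=\{Z:(\underline r/2)I\preceq Z\preceq(\overline r+\underline r/2)I\}.
$$

This compact convex set contains $\mathbb A$ in its interior.

#### A.1.1 EXISTENCE AND CURVATURE

**Proposition 1.** *The roots of (3) are radii for $\ell$. For any radii with $\mu>0$, the following hold.*

*(a) Let $f$ be $\mathcal F$ or one of the $\mathcal F_i$, and let $X,Z\in\mathbb B$. Then $\nabla f(X)-\nabla f(Z)=M(X-Z)$ for a self-adjoint operator $M$ with spectrum in $[\mu,L]$. Thus $f$ is $\mu$-strongly convex and $L$-smooth on $\mathbb B$. Moreover, $\kappa>9$.*

*(b) Problem (1) has a unique minimizer $\widehat\Sigma$, and $\widehat\Sigma\in\mathbb A$.*

*Proof.* We have $p_\lambda\ge0$, $h(y)\ge a|y|-a^2/2$ and $\|Z\|_1\ge\operatorname{tr}Z$. Hence $\mathcal L(\mathbf Z)+mc_0$ is at least the sum of $\varphi$ over the $md$ eigenvalues in the stack. Each term is at least $\min\varphi=\varphi(\tau/a)$. So if $\mathcal L(\mathbf Z)\le\ell$, then $\varphi$ at each eigenvalue is at most the right side of (3). The initial stack is one such stack, and $\varphi$ is convex and diverges at $0$ and $\infty$. Therefore the roots exist and satisfy (2).

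(a) The gradients of the Huber term and the $q$ term act entrywise. Together they multiply each entry of $X-Z$ by a number in $[-L_q,1]$. The barrier contributes its Hessian $E\mapsto\tau P^{-1}EP^{-1}$, averaged over $P$ in the segment from $Z$ to $X$. This average has spectrum in $[\tau(\overline r+\underline r/2)^{-2},4\tau\underline r^{-2}]$. Adding the two operators gives $M$. Finally, $\mu\le4\tau/(9\underline r^2)<L/9$.

(b) The set $\{Z:\mathcal L(Z)\le\ell/m\}$ contains some $\Sigma_i^{(0)}$. By (2), applied to constant stacks, it lies in the compact convex set $\mathbb A$. On $\mathbb A$, the function $\mathcal L$ is continuous and strongly convex. ∎

#### A.1.2 ONE INEXACT STEP

Write $g(Z)=\mathcal L(Z)-\mathcal L(\widehat\Sigma)\ge0$ and $g(\mathbf Z)=\sum_ig(Z_i)$.

**Proposition 2.** *Let $\mu>0$, $\gamma\ge L$ and $0<\theta\le1$. Suppose that a positive definite stack $\mathbf X$ and a stack $\boldsymbol\delta$ satisfy $\mathcal L(\mathbf X)+\frac\theta{2\gamma}\|\boldsymbol\delta\|^2\le\ell$. Put*

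$$
D_i=\mathrm{ST}\big(X_i-\gamma^{-1}(\nabla\mathcal F(X_i)+\delta_i)\big)-X_i .
$$

*Then $X_i+\theta D_i\in\mathbb A$ for all $i$, and*

$$
g(\mathbf X+\theta\mathbf D)\le\Big(1-\frac{\theta\mu}\gamma\Big)g(\mathbf X)+\frac\theta{2\gamma}\|\boldsymbol\delta\|^2-\frac{\theta(\gamma-L)}2\|\mathbf D\|^2. \tag{10}
$$

*Proof.* By (2), every $X_i$ lies in $\mathbb A$. Let $\eta$ be the largest number in $[0,\theta]$ for which all $X_i+\eta D_i$ lie in $\mathbb B$. We first prove (10) with $\eta$ in place of $\theta$. Fix $i$, drop the index, and consider

$$
U(Z)=\mathcal F(X)+\langle\nabla\mathcal F(X),Z-X\rangle+\frac\gamma2\|Z-X\|^2+\mathcal R(Z)-\mathcal L(\widehat\Sigma).
$$

Smoothness of $\mathcal F$ on $\mathbb B$, convexity of $\mathcal R$, and $\eta^2\le\eta$ give

$$
g(X+\eta D)\le(1-\eta)g(X)+\eta\Big(U(X+D)-\frac{\gamma-L}2\|D\|^2\Big).
$$

The function $U$ is $\gamma$-strongly convex on all symmetric matrices, and $-\delta\in\partial U(X+D)$ by the definition of $D$. Hence

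$$
U(X+D)\le\min U+\frac{\|\delta\|^2}{2\gamma}.
$$

To bound $\min U$, take $\alpha=\mu/\gamma$ and $Z=(1-\alpha)X+\alpha\widehat\Sigma\in\mathbb A$. Note that $(\gamma-\mu)\alpha^2=\mu\alpha(1-\alpha)$. Strong convexity, first of $\mathcal F$ and then of $g$, gives

$$
U(Z)\le g(Z)+\frac{\gamma-\mu}2\|Z-X\|^2=g(Z)+\frac{\mu\alpha(1-\alpha)}2\|X-\widehat\Sigma\|^2\le(1-\alpha)g(X).
$$

Combining the three inequalities and summing over $i$ proves (10) for $\eta$.

In particular $\mathcal L(\mathbf X+\eta\mathbf D)\le\ell$. By (2), all $X_i+\eta D_i$ lie in $\mathbb A$, and hence in the interior of $\mathbb B$. Maximality of $\eta$ forces $\eta=\theta$. ∎

#### A.1.3 LINEAR CONVERGENCE

Apply Proposition 2 inductively with $m=\theta=1$ and $\boldsymbol\delta=0$. The objective does not increase, and the iterates stay in $\mathbb A$. The minimizer $\widehat\Sigma$ is a fixed point of (4), and $\mathrm{ST}$ is nonexpansive. Proposition 1(a) therefore gives

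$$
\|\Sigma^{(t+1)}-\widehat\Sigma\|\le\|(I-M/\gamma)(\Sigma^{(t)}-\widehat\Sigma)\|\le(1-\mu/\gamma)\|\Sigma^{(t)}-\widehat\Sigma\|. \qquad∎
$$

### A.2 PROOF OF THEOREM 2

We show by induction that the potential

$$
\mathcal V_t=g(\boldsymbol\Sigma^{(t)})+\frac\theta\gamma v_t^2
$$

contracts. Suppose that the iterates up to time $t$ lie in $\mathbb A$ and that $\mathcal V_t\le\mathcal V_0$. This holds at $t=0$. We omit the index $t$ and mark time $t+1$ by a plus sign.

**The objective.** By (6) and $\|\boldsymbol\delta\|\le v$, Proposition 2 applies to $\boldsymbol\Sigma$. Thus all $\Sigma_i+\theta D_i$ lie in $\mathbb A$, and so do their convex combinations $\Sigma_i^+$. Since $W$ is doubly stochastic and $g$ is convex on $\mathbb A$,

$$
g(\boldsymbol\Sigma^+)\le g(\boldsymbol\Sigma+\theta\mathbf D). \tag{11}
$$

**The network error.** Averaging the last line of (5) shows that $\sum_iY_i=\sum_i\nabla\mathcal F_i(\Sigma_i)$ at every time. Therefore

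$$
\delta_i=(\mathbf Y_\perp)_i+\frac1m\sum_j\big(\nabla\mathcal F_j(\Sigma_j)-\nabla\mathcal F_j(\Sigma_i)\big).
$$

The stack of the last terms has squared norm at most $\frac{L^2}m\sum_{i,j}\|\Sigma_i-\Sigma_j\|^2=2L^2\|\boldsymbol\Sigma_\perp\|^2$. So $\|\boldsymbol\delta\|\le u$. As $5\rho\le1$, we obtain

$$
v\le u\quad\text{at any time when the iterates lie in }\mathbb A. \tag{12}
$$

Next, $\boldsymbol\Sigma^+-\boldsymbol\Sigma=(W-I)\boldsymbol\Sigma_\perp+\theta W\mathbf D$ has norm at most $(1+\rho)\|\boldsymbol\Sigma_\perp\|+\|\mathbf D\|$, and $1+\rho\le\sqrt2$. Using $\|(W\mathbf Z)_\perp\|\le\rho\|\mathbf Z_\perp\|$ in (5), we find

$$
\begin{aligned}
\|\mathbf Y_\perp^+\|&\le\rho\big(\|\mathbf Y_\perp\|+L\|\boldsymbol\Sigma^+-\boldsymbol\Sigma\|\big)\le\rho\big(u+L\|\mathbf D\|\big),\\
\sqrt2L\|\boldsymbol\Sigma_\perp^+\|&\le\sqrt2L\rho\big(\|\boldsymbol\Sigma_\perp\|+\|\mathbf D\|\big)\le\rho\big(u+\sqrt2L\|\mathbf D\|\big).
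\end{aligned}
$$

Add these, and use (12) at time $t+1$ together with $\rho u\le v/5$. This gives

$$
(v^+)^2\le\Big(\tfrac25v+(1+\sqrt2)\rho L\|\mathbf D\|\Big)^2\le\tfrac8{25}v^2+12\rho^2L^2\|\mathbf D\|^2. \tag{13}
$$

**Contraction.** By (10), (11) and (13),

$$
\mathcal V_{t+1}\le\Big(1-\frac{\theta\mu}\gamma\Big)g(\boldsymbol\Sigma)+\Big(\frac12+\frac8{25}\Big)\frac\theta\gamma v^2-\theta\Big(\frac{\gamma-L}2-\frac{12\rho^2L^2}\gamma\Big)\|\mathbf D\|^2 .
$$

The last bracket is nonnegative because $\gamma\ge(1+24\rho^2)L$. Since $\kappa>9$, we have $\frac12+\frac8{25}<\frac89<1-\theta\mu/\gamma$. Hence $\mathcal V_{t+1}\le(1-\theta\mu/\gamma)\mathcal V_t$, which closes the induction.

Finally, strong convexity gives $\frac\mu2\sum_i\|\Sigma_i^{(t)}-\widehat\Sigma\|^2\le\mathcal V_t$, and (6) gives $\mathcal V_0\le\ell-m\mathcal L(\widehat\Sigma)$. ∎

### A.3 PROOF OF THEOREM 3

We may assume $d\ge3$, since otherwise the probability bound is trivial. We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $Z_1,\dots,Z_N$ are i.i.d. with variance at most $K$ and $|Z_j-\mathrm EZ_j|\le B$, then for $z>0$,

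$$
\mathrm P\Big(\frac1N\sum_jZ_j>\mathrm EZ_1+\sqrt{\frac{2Kz}N}+\frac{Bz}{3N}\Big)\le e^{-z}.
$$

#### A.3.1 CONCENTRATION

Fix $(k,l)$ and put $\xi_j=\Sigma^\star_{kl}-x_{jk}x_{jl}$, so that $\nabla\mathcal H(\Sigma^\star)_{kl}=\frac1N\sum_jh'(\xi_j)$. By Assumption 2 and Cauchy–Schwarz, $x_{jk}x_{jl}$ has $L^{2+2\nu}$ norm at most $\sigma$. Thus $\xi_j$ is centered, and its absolute moments of orders $2$ and $2+2\nu$ are at most $K$. By Cauchy–Schwarz again, so is its absolute moment of order $2+\nu$. Consequently

$$
|\mathrm Eh'(\xi_j)|\le\mathrm E\big[|\xi_j|\,1\{|\xi_j|>a\}\big]\le\min\{K/a,\ K/a^{1+\nu}\}. \tag{14}
$$

Each of the three variables

$$
h'(\xi_j),\qquad-h'(\xi_j),\qquad\tfrac a4\,1\{|\xi_j|>a/2\}
$$

is bounded in absolute value by $\min\{a,|\xi_j|\}$. Each has mean at most $K/a$, by (14) or by Chebyshev's inequality. Apply Bernstein's inequality with $B=2a$ and $z=3\log d$. Each sample mean exceeds $c_*\sqrt{\log d/N}$ with probability at most $d^{-3}$. Over all pairs $k\le l$, the total probability is at most $\frac32d(d+1)d^{-3}\le2/d$.

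Also by (14),

$$
\mathrm E\|\nabla\mathcal H(\Sigma^\star)_{\mathcal S}\|^2\le s\big(K/N+K^2/a^{2+2\nu}\big)\le2Ks/N .
$$

Put $G=\nabla\mathcal H(\Sigma^\star)-\tau(\Sigma^\star)^{-1}$. Markov's inequality and (8) now show that, with probability at least $1-2/d-2/\beta^2$,

$$
\|G\|_{\max}\le\lambda,\qquad
\|G_{\mathcal S}\|\le(\beta\sqrt K+c_\tau)\sqrt{s/N},\qquad
\#\{j:|\xi_j|\le a/2\}\ge\omega N\ \text{ for all }(k,l). \tag{15}
$$

#### A.3.2 THE ENTRYWISE ARGUMENT

Assume (15). Let $\Sigma$ be stationary and put $\Delta=\Sigma-\Sigma^\star$. Write $\partial p_\lambda(y)=\lambda\,\partial|y|-q'(y)$, which is a subset of $[-\lambda,\lambda]$ by Assumption 3. Stationarity reads

$$
\nabla\mathcal H(\Sigma)-\tau\Sigma^{-1}+\Pi=0,\qquad\Pi_{kk}=0,\qquad\Pi_{kl}\in\partial p_\lambda(\Sigma_{kl})\quad(k\ne l).
$$

Define

$$
A_{kl}=\big(\nabla\mathcal H(\Sigma)-\nabla\mathcal H(\Sigma^\star)\big)_{kl}\Delta_{kl},\qquad B_{kl}=(G+\Pi)_{kl}\Delta_{kl}.
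$$

Convexity of $-\log\det$ gives

$$
\sum_{k,l}(A_{kl}+B_{kl})=\tau\langle\Sigma^{-1}-(\Sigma^\star)^{-1},\Delta\rangle\le0. \tag{16}
$$

The function $h'$ is nondecreasing and has slope one on $[-a,a]$. Keeping only the samples with $|\xi_j|\le a/2$, we get

$$
A_{kl}\ge\omega|\Delta_{kl}|\min\{|\Delta_{kl}|,a/2\}. \tag{17}
$$

We also have

$$
B_{kl}\ge-2\lambda|\Delta_{kl}|\qquad\text{and}\qquad B_{kl}\ge(G_{\mathcal S})_{kl}\Delta_{kl}-L_q\Delta_{kl}^2. \tag{18}
$$

The first bound holds because $|G_{kl}|,|\Pi_{kl}|\le\lambda$. The second is immediate on the diagonal. Off the diagonal, monotonicity of $y\mapsto\partial p_\lambda(y)+L_qy$ gives $(\Pi_{kl}-\pi)\Delta_{kl}\ge-L_q\Delta_{kl}^2$ for every $\pi\in\partial p_\lambda(\Sigma^\star_{kl})$. On $\mathcal S$ we may take $\pi=0$, since $|\Sigma^\star_{kl}|\ge b\lambda$. Outside $\mathcal S$ we may take $\pi=-G_{kl}$, since $\partial p_\lambda(0)=[-\lambda,\lambda]$.

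Call an entry *large* if $|\Delta_{kl}|>a/2$. By (17), (18) and $a\ge16\lambda$,

$$
A_{kl}+B_{kl}\ge
\begin{cases}
(a/2-4\lambda)|\Delta_{kl}|\ge a^2/8&\text{for a large entry},\\
\omega\Delta_{kl}^2-2\lambda|\Delta_{kl}|\ge-2\lambda^2&\text{for any other entry in }\mathcal S,\\
(\omega-L_q)\Delta_{kl}^2\ge0&\text{for any other entry outside }\mathcal S.
\end{cases}
$$

Since $a^2/8>2s\lambda^2$, a large entry would contradict (16). So there is none, and (16)–(18) give

$$
(\omega-L_q)\|\Delta\|^2\le\|G_{\mathcal S}\|\,\|\Delta\|.
$$

The theorem follows from (15). ∎

### A.4 PROOF OF COROLLARY 1

We check (6). The bound on $\sqrt\rho$ in (7) is the positive root of $(6\kappa-1)y^2+2\kappa y=2\kappa-2$. Hence $6\rho+2\sqrt\rho\le2-(2-\rho)/\kappa<2$, which forces $\rho<1/5$. The bound on $\gamma$ in (7) implies $\gamma\ge(1+24\rho^2)L$.

For the level $\ell_1$, it suffices to note that (12) gives

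$$
v_0^2\le u_0^2\le2\|\mathbf Y_\perp^{(0)}\|^2+4L^2\|\boldsymbol\Sigma_\perp^{(0)}\|^2 .
$$

For the level $\ell_2$, the definition of $v_0$ and $\theta\le1\le\gamma$ give

$$
\frac\theta\gamma v_0^2\le\|\boldsymbol\delta^{(0)}\|^2+2\|\mathbf Y_\perp^{(0)}\|^2+\frac{100\rho^2L^2}\gamma\|\boldsymbol\Sigma_\perp^{(0)}\|^2 .
$$

Here $\|\boldsymbol\Sigma_\perp^{(0)}\|^2\le md\,\overline r^2\le md\tau/\mu$. By (7), the last term is at most $\frac{100}{48}\rho^{3/2}\tau d\le\tau d$.

Theorem 2 now applies, and $\theta\mu/\gamma\ge(1-\rho/2)\theta\mu/\gamma=1/(C_2'\kappa)$. ∎

### A.5 PROOF OF COROLLARY 2

The two conditions in (9) say that $a^{2+2\nu}>KN$ and $a>38\lambda\sqrt s/\mu_0$. In particular $a>19\lambda\sqrt s$ and $\omega>1-2\mu_0/(19\sqrt s)$.

In case (a) we have $\omega\ge\mu_0>L_q$, so Theorem 3 applies directly.

In case (b) we may assume $d>\max\{2,16c_q^2\}$, since otherwise the claim is trivial. As $s\ge d$, this gives $L_q\le1/2$ and $\omega\ge7/8$. Hence $\omega-L_q\ge(\mu_0-L_q)/4$. Theorem 3 with $\beta/8$ in place of $\beta$ gives a constant of at most

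$$
\frac{\beta\sqrt K/2+4c_\tau}{\mu_0-L_q}\le C_s. \qquad∎
$$

## B DISCUSSION

**The printed statistical constant.** Proposition 10 of the source establishes curvature $\mu_0/2$, but its final argument uses $\mu_0$. The resulting constant cannot hold for every $\beta>\sqrt2$.

Let $x$ have $d\ge3$ independent uniform sign coordinates, so that $\Sigma^\star=I$ and $s=d$. Take $\mu_0=3/2$, $\tau=c_\tau/\sqrt N$, and the minimax concave penalty with fixed $L_q=1/b\le\min\{1/4,c_q\mu_0/\sqrt d\}$. All hypotheses of the source's Theorem 3 hold for large $N$. At any stationary point,

$$
h'(\Delta_{kk})=\tau(\Sigma^{-1})_{kk}\ge\frac{\tau}{1+\Delta_{kk}}>0 .
$$

Thus $\Delta_{kk}(1+\Delta_{kk})\ge\tau$, which gives $\Delta_{kk}\ge\tau/(1+\tau)$ and

$$
\|\Delta\|\ge\frac{c_\tau}{1+\tau}\sqrt{s/N}.
$$

If $\beta<c_\tau/(4\sqrt K)$, then $C_s<c_\tau$, and the printed bound fails with probability one for large $N$. The threshold in Corollary 2(b) therefore has the right order.

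**Combining the two guarantees.** The source's tuning places $\Sigma^\star$ outside the region used in its convergence theorems. Indeed, Assumption 3 forces $bL_q\ge1$. Since $((\Sigma^\star)^{-1})_{kk}\ge1/\Sigma^\star_{kk}$, the tuning (8) gives $\tau<\lambda\Sigma^\star_{kk}$. Hence

$$
\tau/L_q<b\lambda\,\Sigma^\star_{kk}\le(\Sigma^\star_{kk})^2\quad\text{for every }k.
$$

For this reason we proved Theorem 3 for all stationary points, without assuming $\mu>0$. We make no claim about the source's refined-rate corollaries, which impose both sets of hypotheses at once.
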